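\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\D}{{\cal D}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{Corrected pre-conditioning and the minimax signal strength for feature selection in latent factor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study feature selection when the response and the $p$ predictors are driven by the same $K$ Gaussian latent factors. Paul, Bair, Hastie and Tibshirani showed that the LASSO applied to a ``pre-conditioned'' response is consistent in this model, provided that every relevant predictor survives marginal screening and the irrepresentable condition holds. We give a corrected form of pre-conditioning that needs neither condition, and prove that it is minimax optimal up to constants. Suppose that the factors have strength of constant order, load on at most a small multiple of $n/\log p$ predictors, and contribute $O(1/r)$ to the variance of each. Then the smallest coefficient size that permits exact selection is of order
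\[
b\sqrt{\frac{\log p}{n}}+\sigma_1\sqrt{\frac{\min\{K,\log(eKr)\}}{rn}},
\]
where $b^2$ and $\sigma_1^2$ are the signal and noise variances of the response. In contrast with sparse regression in general, the noise level is not multiplied by $\sqrt{\log p}$. The bounds hold in finite samples and allow $K$ to grow like $n/\log p$.
\end{abstract}

\section{Introduction}

We consider the problem of finding the nonzero coefficients of a linear regression vector $\theta\in\mathbb{R}^p$ from $n\ll p$ observations. In gene expression studies the response is often very noisy, while the predictors that matter are correlated because they reflect a few underlying processes. Our question is how much this shared structure can help in selecting features.

For general sparse regression the limits are well understood. The LASSO (Tibshirani 1996) needs the irrepresentable condition in order to select the right variables (Zhao and Yu 2006). That condition can be avoided by multi-stage or nonconvex penalties (Zhang 2013, Loh and Wainwright 2017). It can be weakened by transforming the design (Jia and Rohe 2015) or by removing estimated factors (Fan, Ke and Wang 2020). All of these guarantees require the smallest nonzero coefficient to satisfy at least
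\begin{equation}\label{eq:usual}
\theta_{\min}\gtrsim\sigma\sqrt{\log p/n},
\end{equation}
where $\sigma$ is the residual standard deviation. If sparsity is all that is known, (\ref{eq:usual}) is necessary (Wainwright 2009, Ndaoud and Tsybakov 2020).

Paul, Bair, Hastie and Tibshirani (2008), henceforth PBHT, proposed to replace the response by its fit from supervised principal components (Bair et al.\ 2006) before running the LASSO. Their Theorems 1 and 2 show that this selects the correct set in a latent factor model. They assume the irrepresentable condition and fewer than $\sqrt n$ relevant predictors. They also assume that each relevant predictor has marginal correlation with the response much larger than $\sqrt{\log p/n}$. In a one-factor model this last assumption already implies (\ref{eq:usual}).

Later work compared forms of pre-conditioning (Wauthier, Jojic and Jordan 2013) and addressed the losses caused by screening. Ding and McDonald (2017) bring discarded predictors back through their covariances with the retained ones. Ding, Zentner and McDonald (2022) replace screening by sparse principal components. Sparse PCA, however, targets the predictors that load on the factors, and with two or more factors some of these can have zero regression coefficients. The entrywise bound of Agterberg and Sulam (2022) for $K$ sparse components with $q$ nonzero rows is of order $\sqrt{K\log p/n}+q\log p/n$, and it presupposes that those rows have been identified exactly. To our knowledge, the signal strength needed to recover the support of $\theta$ in the model of PBHT has not been determined.

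We determine it up to constants, using a modified version of their procedure:
\begin{description}
\item{(a)} construct a pre-conditioned response that is nearly \emph{unbiased} for the latent signal, starting from a rough estimate of the factor space;
\item{(b)} compute its covariances with all the predictors, subtract the part due to the noise that they share, and pass the result to a multi-stage LASSO.
\end{description}
The noise in the response then enters through only $K$ numbers. Theorem \ref{th:upper} gives exact selection with no irrepresentable condition and no lower bound on individual marginal correlations, for up to order $n/\log p$ relevant predictors. Corollary \ref{co:pbht} recovers the conclusion of PBHT with two of their assumptions deleted. Theorem \ref{th:minimax} shows that no method can work with a signal of smaller order. The procedure runs in polynomial time in the setting of PBHT, whenever the easily detected predictors carry a fixed share of every factor, and whenever $q^2\log p$ is a small multiple of $n$. In the remaining cases its first step is a search over subsets.

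Section \ref{sec:idea} explains the correction and gives two examples. Section \ref{sec:analysis} contains the algorithm and the results, and Section \ref{sec:further} discusses what remains open. All proofs are in the Appendix.

\section{Corrected pre-conditioning}\label{sec:idea}

In the simplest form of the model,
\[
x=Wv+\sigma_0e,\qquad y=\beta^Tv+\sigma_1z,
\]
where $W$ is $p\times K$ and $v,e,z$ are independent and standard Gaussian. The regression vector solves $\Sigma\theta=g$, where $\Sigma=\cov(x)$ and $g=\cov(x,y)=W\beta$.

A pre-conditioned response has the form $\tilde y=h^Tx$. Its regression vector on $x$ is $h$ itself. So if $h$ is built from screened predictors, regressing $\tilde y$ on $x$ aims at a vector that vanishes on everything screened out. But suppose that $h$ satisfies just the $K$ equations $W^Th=\beta$. Then $\tilde y=\beta^Tv+\sigma_0h^Te$ is an unbiased factor score in the sense of Bartlett (1937), and
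\begin{equation}\label{eq:identity}
\cov(x,\tilde y)-\sigma_0^2h=WW^Th=g.
\end{equation}
This holds in all $p$ coordinates, however far $h$ is from $\theta$. Given $h$, the left side can be estimated without using $y$.

The subtraction in (\ref{eq:identity}) is the usual correction for errors in variables, which Loh and Wainwright (2012) used with the LASSO. Denoising marginal scores through principal components appears in Witten and Tibshirani (2008), and refining a rough subspace on independent data appears in Cai, Ma and Wu (2013).

\subsection{Example 1}

Let $\sigma_0=1$, $K=2$ and $\beta=(4,0)^T$, and let the nonzero rows of $W$ be $(1,2)$, $(0,1)$ and $(3,9)$. Then
\[
\theta=(1,-1,0,0,\ldots)^T,\qquad g=(4,0,12,0,\ldots)^T.
\]
The second predictor is relevant but independent of $y$, so screening discards it. The irrepresentable condition also fails: with $\A=\{1,2\}$ we have $\Sigma_{3\A}\Sigma_{\A\A}^{-1}\sign(\theta_\A)=3/2$. The results below give consistent selection in polynomial time whenever $\log p+\sigma_1^2=o(n)$.

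\subsection{Example 2}

Let $K\ge2$ and $\beta$ be fixed. Suppose that the factors have strength of constant order and are spread evenly over $q$ predictors, and that the nonzero coefficients are of order $q^{-1/2}$. Condition (\ref{eq:usual}) then reads $n\gtrsim(1+\sigma_1^2)\,q\log p$. At a fixed error probability, the results below require only
\[
n\gtrsim q\log p+\sigma_1^2,
\]
or $n\gtrsim q^2\log p+\sigma_1^2$ in polynomial time. The costs of dimension and of noise are added instead of multiplied.

\section{Finite-sample analysis}\label{sec:analysis}

\subsection{Model for $\X$ and $Y$}

As in PBHT, we allow additional factors that do not affect the response. We observe $4n$ independent copies of
\begin{equation}\label{eq:model}
x=Wv+Fv'+\sigma_0e,\qquad y=\beta^Tv+\sigma_1z.
\end{equation}
Here $v\in\mathbb{R}^K$, $v'\in\mathbb{R}^{M-K}$, $e\in\mathbb{R}^p$ and $z\in\mathbb{R}$ are independent and standard Gaussian, and $\sigma_0,\sigma_1>0$. The number $K$ is known. Put
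\[
\Gamma=WW^T+FF^T,\quad \Sigma=\sigma_0^2I+\Gamma,\quad g=W\beta,\quad \theta=\Sigma^{-1}g,\quad \sigma_y^2=\|\beta\|^2+\sigma_1^2.
\]
Let $w_j^T$ be row $j$ of $W$, and define
\[
\A=\{j:\theta_j\ne0\},\qquad \B=\{j:g_j\ne0\},\qquad \D=\{j:w_j\ne0\}.
\]
The goal is to find $\A$. Write $s=|\A|$ and $\theta_{\min}=\min_{j\in\A}|\theta_j|$, with $\min\emptyset=\infty$. When $F=0$,
\begin{equation}\label{eq:gamma}
\theta=W\gamma,\qquad \gamma=(\sigma_0^2I+W^TW)^{-1}\beta,
\end{equation}
so that $\A\subset\D$.

We use $\|\cdot\|$ for the Euclidean and operator norms, and $e_j$ for coordinate vectors. The numbers $\sigma_0$ and $0<\lambda\le\Lambda$ are fixed, and the positive constants $c,C,c_i,C_i,d_i$ depend only on them. For an error probability $\alpha\in(0,1/8]$ we write
\[
t=\log(1/\alpha),\qquad L=\log(p/\alpha).
\]

\subsection{Algorithm}

Divide the data into four subsamples $(\X_k,Y_k)$ of size $n$, and let $S^{(k)}=\X_k^T\X_k/n$.

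\begin{itemize}
\item[{\bf Step 1}] Let $\hat\sigma^2$ be the median of the diagonal entries of $S^{(1)}$. Choose a set $\hat J$ of predictors from the first subsample. Let $H$ be the $p\times K$ matrix of the $K$ leading orthonormal eigenvectors of $S^{(1)}_{\hat J\hat J}$, padded with zeros. We call $(H,\hat\sigma^2)$ the \emph{pilot}.

\item[{\bf Step 2}] Draw an $n\times K$ matrix $\Xi$ of independent $N(0,1)$ variables, and set
\[
T_\pm=\X_2H\pm\hat\sigma\,\Xi,\qquad \hat a=(T_-^TT_+)^{-1}T_-^TY_2,\qquad h=H\hat a.
\]

\item[{\bf Step 3}] Form the pre-conditioned response $\widetilde Y=\X_3h$ and the corrected covariances $\tilde g=\X_3^T\widetilde Y/n-\hat\sigma^2h$.

\item[{\bf Step 4}] Let $S=S^{(4)}$ and $E_0=\emptyset$. Given $\mu>0$, let $\tau=512\mu/\hat\sigma^2$. For $k=1,\ldots,\lceil\log_4n\rceil+1$ compute
\[
\zeta^k\in\arg\min_\zeta\Big\{\tfrac12\zeta^TS\zeta-\tilde g^T\zeta+\mu\sum_{j\notin E_{k-1}}|\zeta_j|\Big\},\qquad E_k=\{j:|\zeta_j^k|>\tau\}.
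\]
The estimate $\hat\theta$ is the last iterate.
\end{itemize}
If a step is undefined we set $\hat\theta=0$.

Step 2 solves $W^Th=\beta$ approximately, by instrumental variables. Adding and subtracting the same noise is the device of data fission (Leiner et al.\ 2025). Here it gives an exact representation of the error in $\hat a$, which lets $K$ be large. Step 4 is the multi-stage LASSO of Zhang (2013), written in terms of second moments.

We consider two rules for $\hat J$. The \emph{search rule} maximizes the $K$-th largest eigenvalue of $S^{(1)}_{JJ}$ over sets $J$ of a given size $q$. The \emph{threshold rule} combines supervised screening with the variance screening of Johnstone and Lu (2009):
\[
\hat J=\Big\{j:\ |\hat g_j|>d_1\hat\sigma_y\sqrt{L/n}\ \text{ or }\ S^{(1)}_{jj}>\hat\sigma^2+d_1\sqrt{L/n}\Big\},
\]
where $\hat g=\X_1^TY_1/n$ and $\hat\sigma_y^2=\|Y_1\|^2/n$.

\subsection{Assumptions}\label{sec:assume}

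\begin{itemize}
\item[{\bf B1}] $\|\Gamma\|\le\Lambda$, and $\max_j\Gamma_{jj}\le\Lambda/r$ for some $r\ge1$.
\item[{\bf B2}] The pilot satisfies $H^TH=I$, $H^TWW^TH\succeq(\lambda/4)I$, and
\[
\|FF^TH\|+|\hat\sigma^2-\sigma_0^2|\le\epsilon.
\]
\item[{\bf B3}] $sL\le c_0n$ and $Kr\rho^2\le c_0$, where $\rho=\epsilon+\sqrt{L/n}$.
\end{itemize}

In {\bf B1} one can always take $r=1$. A larger $r$ means that the factors are spread over many predictors. When $F=0$, condition {\bf B2} does not ask that $H$ be consistent. It asks only that no direction of the factor space be nearly orthogonal to the columns of $H$.

For comparison we recall the setting of PBHT, with the numbering of their arXiv version. The columns of $(W,F)$ are $\sqrt{\lambda_k}\,\mathbf{u}_k$, with orthonormal $\mathbf{u}_k$ and decreasing $\lambda_k$, and $\A\subset\B$. Their assumptions are as follows.
\begin{itemize}
\item[{\bf A1}] $\lambda_1$ is bounded, and the gaps $\lambda_k-\lambda_{k+1}$, $k\le K$, are bounded below.
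\item[{\bf A2}] $\sigma_1^2=O(n^{\kappa_0})$ with $0<\kappa_0<1/2$.
\item[{\bf A3}] $|\B|=O(n^{\kappa_1})$ with $0<\kappa_1<1/2$, and (their {\bf A3'}) $\log p=O(n^a)$ with $a<1$.
\item[{\bf A4}] The marginal correlations in $\B$ are uniformly of larger order than $\sqrt{\log p/n}$.
\item[{\bf A5}] $\sum_{j\notin\B}\|w_j\|^2=o(|\B|/(n\log n))$.
\item[{\bf A6}] $\theta_{\min}^{-1}=O(n^{\kappa_2})$ with $\kappa_2<(1-\kappa_0\vee\kappa_1)/2$.
\item[{\bf A7}] $\|\Sigma_{\A^c\A}\Sigma_{\A\A}^{-1}\sign(\theta_\A)\|_\infty$ is at most a constant less than one.
\item[{\bf A8}] The coefficients in the regression of each predictor in $\A$ on the others in $\A$ have bounded $\ell_1$ norm.
\end{itemize}

\subsection{Consistency of variable selection}

We first give conditions under which Step 1 produces an adequate pilot.

\begin{proposition}\label{pr:pilot}
There are constants $c_1,d_1,d_2,C$ with the following property. Suppose that $F=0$, $\lambda I\preceq W^TW\preceq\Lambda I$, $|\D|\le q\le p/4$ and $qL\le c_1n$. Then with probability at least $1-\alpha/2$ the search rule gives {\bf B2} with $\epsilon=C\sqrt{t/n}$. The same is true of the threshold rule if
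\begin{equation}\label{eq:anchor}
\sum_{j\in J^*}w_jw_j^T\succeq\frac\lambda2I,
\end{equation}
where $J^*=\{j:|g_j|\ge d_2\sigma_y\sqrt{L/n}\ \text{ or }\ \|w_j\|^2\ge d_2\sqrt{L/n}\}$. Condition (\ref{eq:anchor}) holds if $q^2L\le c_1n$, and also if $K=1$ and $q\sigma_y^2L\le c_1n\beta^2$.
\end{proposition}

Our main result applies to any pilot that is independent of subsamples 2--4. Define
\begin{equation}\label{eq:psi}
m=\min\{K,\log(eKr)\},\qquad \psi=\|\beta\|\rho+\sigma_1\sqrt{\frac{m+t}{rn}},\qquad \phi=\frac{n}{n-s+1}.
\end{equation}

\begin{theorem}\label{th:upper}
There are constants $c_0,C_1,C_2$ such that, under {\bf B1}--{\bf B3}, the following holds with probability at least $1-\alpha/2$ given the pilot. For every $\mu$ with $C_1\psi\le\mu\le\theta_{\min}/C_2$,
\[
\sign(\hat\theta)=\sign(\theta)\qquad\text{and}\qquad\|\hat\theta-\phi\theta\|_\infty\le C_1\psi.
\]
\end{theorem}

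\begin{corollary}\label{co:pbht}
Consider the setting of PBHT, with $p\ge n$ and with $M$ and $\beta$ fixed, and assume {\bf A1}--{\bf A5}. Let $\hat J$ be the set chosen by their correlation screening, and run Steps 2--4 on those predictors only. Put
\[
\psi_n=(1+\sigma_1)\sqrt{\log n/n}+\mathbf{1}\{M>K\}\sqrt{|\B|/n}.
\]
If $\psi_n=o(\mu_n)$ and $\mu_n=o(\theta_{\min})$, then $\mathbb{P}(\sign(\hat\theta)=\sign(\theta))\ge1-O(n^{-2})$.
\end{corollary}

Under {\bf A6} we have $\psi_n=o(\theta_{\min})$, so such a $\mu_n$ exists. Thus the corrected procedure attains the conclusion of Theorems 1 and 2 of PBHT without {\bf A7} and {\bf A8}. When $M=K$, the exponent $\kappa_1$ can also be deleted from {\bf A6}.

Theorem \ref{th:upper} rests on three results. Let $\Omega$ be the $p\times p$ matrix defined by
\[
(\Omega f)_\A=\Sigma_{\A\A}^{-1}f_\A,\qquad (\Omega f)_{\A^c}=f_{\A^c}-\Sigma_{\A^c\A}\Sigma_{\A\A}^{-1}f_\A.
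\]
Since $g=\Sigma\theta$ and $\theta$ is supported on $\A$, we have $\Omega g=\theta$. The first result describes what pre-conditioning achieves.

\begin{proposition}\label{pr:precond}
Under {\bf B1}--{\bf B3}, with probability at least $1-\alpha/4$ given the pilot,
\[
\|\Omega\tilde g-\theta\|_\infty\le C\psi\qquad\text{and}\qquad\|\tilde g_\A\|\sqrt{L/n}\le C\psi.
\]
\end{proposition}

The second concerns the replacement of $\Sigma$ by $S$. This causes a bias of relative order $s/n$, but the bias is a common multiplier and does not affect signs.

\begin{lemma}\label{le:wishart}
Let $(s\vee1)L\le c_0n$ and fix $f\in\mathbb{R}^p$. Define $\zeta$ by $\zeta_\A=S_{\A\A}^{-1}f_\A$ and $\zeta_{\A^c}=0$. With probability at least $1-\alpha/8$,
\[
\|\zeta_\A-\phi(\Omega f)_\A\|_\infty+\|(f-S\zeta-\Omega f)_{\A^c}\|_\infty\le C\|f_\A\|\sqrt{L/n}.
\]
\end{lemma}

The third is deterministic, and follows the argument of Zhang (2013).

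\begin{lemma}\label{le:lasso}
Let $s<n$ and $\kappa>0$. Suppose that $\delta^TS\delta\ge\kappa\|\delta\|^2$ whenever $\|\delta\|_1\le4\sqrt s\|\delta\|$, and that $\tau\ge4\mu/\kappa$. Let $\theta^o$ be supported on $\A$, with $|\theta_j^o|\ge2\tau$ for $j\in\A$. Suppose that $\Delta=\tilde g-S\theta^o$ satisfies $\Delta_\A=0$ and $\|\Delta\|_\infty\le\mu/2$. Then all the minima in Step 4 are attained, and $\hat\theta=\theta^o$.
\end{lemma}

\subsection{Effect of pre-conditioning}

We now show that the signal strength in Theorem \ref{th:upper} is of the smallest possible order. Fix positive integers $K,r,q$ and numbers $b,\sigma_1>0$. Let ${\cal M}(\eta)$ be the set of models (\ref{eq:model}) with $F=0$ and
\[
|\D|\le q,\quad \lambda I\preceq W^TW\preceq\Lambda I,\quad \max_j\|w_j\|^2\le\Lambda/r,\quad \|\beta\|\le b,\quad \theta_{\min}\ge\eta.
\]
Let $\eta^*$ be the infimum of those $\eta$ for which some selector $\hat\A$ satisfies $\mathbb{P}(\hat\A\ne\A)\le\alpha$ throughout ${\cal M}(\eta)$. The selector uses the $4n$ observations, may be randomized, and may depend on the parameters of the class.

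\begin{theorem}\label{th:minimax}
Let $\Lambda\ge16\lambda$. There are constants $c_2,c,C$ such that, if
\begin{equation}\label{eq:range}
2Kr\le q\le p/4,\qquad qL\le c_2n,\qquad \sigma_1^2m(m+t)\le nb^2,
\end{equation}
then $c\psi^*\le\eta^*\le C\psi^*$, where
\[
\psi^*=b\sqrt{\frac{\log(p/\alpha)}{n}}+\sigma_1\sqrt{\frac{\min\{K,\log(eKr)\}+\log(1/\alpha)}{rn}}.
\]
The upper bound is attained by Steps 1--4 with the search rule. If $q^2L\le c_2n$, it is also attained with the threshold rule.
\end{theorem}

The class is empty unless $q\ge Kr\lambda/\Lambda$, so the condition $q\ge2Kr$ costs only a constant. The last condition in (\ref{eq:range}) is used only in the lower bound. Apart from the factor $m\le\log(eq)$, it says that the noise term in $\psi^*$ does not exceed $b/\sqrt r$, which is the order of the largest coefficient in the class.

For $r=1$ and fixed $\alpha$ the threshold is
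\[
\eta^*\asymp b\sqrt{\log p/n}+\sigma_1\sqrt{\log(eK)/n}.
\]
When $\|\beta\|=b$ the residual standard deviation is of order $b+\sigma_1$. So $\eta^*$ is never of larger order than (\ref{eq:usual}). It is of smaller order as soon as $\sigma_1/b\to\infty$ and $\log(eK)=o(\log p)$. For fixed $K$ and large noise, the gain over (\ref{eq:usual}) is a factor $\sqrt{r\log p}$.

A method confined to the marginally screened predictors cannot achieve this gain. For $K=1$ the correlation of $x_j$ with $y$ is of order $\theta_j/\sigma_y$. Screening at level $\sqrt{\log p/n}$ therefore discards coefficients that are much smaller than (\ref{eq:usual}).

\section{Further topics}\label{sec:further}

Theorem \ref{th:minimax} gives the order of the threshold but not its leading constant. When $q\gg\sqrt{n/L}$ and (\ref{eq:anchor}) fails, we do not know whether the threshold can be reached in polynomial time. Finding a pilot then resembles sparse PCA in a regime believed to be hard (Berthet and Rigollet 2013).

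Like that of PBHT, our analysis uses Gaussian variables, a common noise variance for the predictors, bounded factor strengths, sample splitting, and a penalty chosen from a theoretical range. We have not optimized the constants or studied the procedure numerically. Since the response is needed only to estimate $K$ numbers, extensions to survival and binary outcomes seem worth pursuing.

\section*{Appendix}

Call an event \emph{likely} if its probability is at least $1-\alpha/100$. Since $L\ge t>2$, dividing $\alpha$ by a constant changes $t$ and $L$ by at most a constant factor. The constants $c_0,c_1,c_2\le1$ are taken as small as the arguments require. We use three standard facts.

\begin{itemize}
\item[(G1)] Let $(z_i,z_i')$, $i\le n$, be i.i.d.\ centered jointly Gaussian pairs of vectors of dimension at most $d$, with $\|\cov(z_i)\|\le V$ and $\|\cov(z_i')\|\le V'$. If $t'\ge0$ and $d+t'\le n$, then with probability at least $1-2e^{-t'}$,
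\[
\Big\|\frac1n\sum_iz_iz_i'^T-\mathbb{E}z_1z_1'^T\Big\|\le C\sqrt{VV'(d+t')/n}.
\]
This follows from Theorem 4.6.1 of Vershynin (2018), on writing $(z_i/\sqrt V,z_i'/\sqrt{V'})$ as a linear image of a standard Gaussian vector.

\item[(G2)] If $1\le s\le n$ and $a\ne0$ is fixed, then $n\,a^T\Sigma_{\A\A}^{-1}a/a^TS_{\A\A}^{-1}a\sim\chi^2_{n-s+1}$ (Muirhead 1982, Theorem 3.2.12).

\item[(G3)] With probability at least $1-Ce^{-cn}$, for all $\delta\in\mathbb{R}^p$,
\[
(\delta^TS\delta)^{1/2}\ge\tfrac14\|\Sigma^{1/2}\delta\|-9\max_j\Sigma_{jj}^{1/2}\sqrt{\log p/n}\,\|\delta\|_1
\]
(Raskutti, Wainwright and Yu 2010, Theorem 1).
\end{itemize}

The next lemma explains why $p$ is absent from the noise term of $\psi$.

\begin{lemma}\label{le:max}
Let $\delta$ be a centered Gaussian vector in $\mathbb{R}^K$ with $\|\cov(\delta)\|\le1$. Let $Z$ be a $p\times K$ matrix with $\|Z\|\le1$, whose rows $z_j^T$ satisfy $\|z_j\|^2\le1/r$. For $t'\ge0$, with probability at least $1-2e^{-t'}$,
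\[
\|Z\delta\|_\infty\le2\sqrt{(m+t')/r}.
\]
\end{lemma}

\begin{proof}
If $m=K$, use the Cauchy--Schwarz inequality and the bound $\mathbb{P}(\|\delta\|>\sqrt K+\sqrt{2t'})\le e^{-t'}$. Otherwise $m=\log(eKr)$. Put $a=m+t'\ge1$ and $v_j=r\|z_j\|^2\le1$, so that $\sum_jv_j\le Kr$. For $v_j>0$,
\[
\mathbb{P}\big(|z_j^T\delta|>\sqrt{2a/r}\big)\le2e^{-a/v_j}\le2v_je^{-a},
\]
because $a(1/v_j-1)\ge\log(1/v_j)$. The sum over $j$ is at most $2Kre^{-a}\le2e^{-t'}$.
\end{proof}

\subsection*{Proof of Proposition \ref{pr:precond}}

Condition on the pilot. By {\bf B2}, $K\le p$. By {\bf B3}, $\epsilon^2\le c_0$ and $KL\le c_0n$. We will use
\begin{equation}\label{eq:compare}
\sigma_y\rho\sqrt{\frac{K+t}{n}}\le\sigma_y\sqrt{\frac{m+t}{rn}}\le2\psi.
\end{equation}
The first inequality holds because $\rho^2(K+t)\le K\rho^2(1+t)\le(m+t)/r$. The second holds because $\sigma_y\le\sigma_1+\|\beta\|$ and $(m+t)/r\le1+\log K+t\le2L$.

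\medskip\noindent\emph{The matrix $\Omega$.}
The eigenvalues of $\Sigma$ lie in $[\sigma_0^2,\sigma_0^2+\Lambda]$, so $\|\Omega\|\le C$. Each row of $\Gamma$ has squared norm $(\Gamma^2)_{jj}\le\Lambda\Gamma_{jj}\le\Lambda^2/r$. Moreover,
\[
\Sigma_{\A\A}^{-1}=\sigma_0^{-2}(I-\Gamma_{\A\A}\Sigma_{\A\A}^{-1}),\qquad \Sigma_{\A^c\A}=\Gamma_{\A^c\A}.
\]
Hence row $j$ of $\Omega$ is within $C/\sqrt r$ of $\sigma_0^{-2}e_j^T$ if $j\in\A$, and of $e_j^T$ otherwise. Since $\|w_j\|^2\le\Gamma_{jj}\le\Lambda/r$, the matrix $Z=\Omega WW^TH$ has norm at most $C$ and rows of norm at most $C/\sqrt r$.

\medskip\noindent\emph{Step 2 in the population.}
Let $R=FF^T+(\sigma_0^2-\hat\sigma^2)I$. Then $\Sigma-\hat\sigma^2I=WW^T+R$ and $\|RH\|\le\epsilon$. Thus
\[
G:=H^T(\Sigma-\hat\sigma^2I)H\succeq(\lambda/8)I,
\]
and $a^*:=G^{-1}H^Tg$ satisfies $\|a^*\|\le C\|\beta\|$. The equation $Ga^*=H^TW\beta$ can be written as $H^TW(W^THa^*-\beta)=-H^TRHa^*$. The square matrix $H^TW$ has singular values at least $\sqrt\lambda/2$, so
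\begin{equation}\label{eq:bias}
\|W^THa^*-\beta\|\le C\epsilon\|\beta\|.
\end{equation}

\medskip\noindent\emph{Step 2 in the sample.}
Let $\mathbf{t}_\pm^T$ be a generic row of $T_\pm$ and let $y$ be the corresponding response. Then $\mathbb{E}\,\mathbf{t}_-\mathbf{t}_+^T=G$ and $\mathbb{E}\,\mathbf{t}_-y=H^Tg$. So $u=y-\mathbf{t}_+^Ta^*$ is uncorrelated with $\mathbf{t}_-$. Its variance satisfies $\sigma_1^2\le\sigma_u^2\le C\sigma_y^2$. As in the theory of weak instruments (Kleibergen 2002), we remove from $\mathbf{t}_+$ its projection on $u$:
\[
\pi=\mathbb{E}(\mathbf{t}_+u)/\sigma_u^2,\qquad \mathbf{t}_0=\mathbf{t}_+-\pi u.
\]
Then $\|\pi\|\le C/\sigma_u$ and $\mathbb{E}\,\mathbf{t}_-\mathbf{t}_0^T=G$. By joint normality, $u$ is independent of $(\mathbf{t}_-,\mathbf{t}_0)$. In matrix form, $Y_2=T_+a^*+\mathbf{u}$ and $T_+=T_0+\mathbf{u}\pi^T$.

Let $\hat G=T_-^TT_0/n$. By (G1) it is likely that $\|\hat G-G\|\le\lambda/16$ and $\|T_-^TT_-/n\|\le C$. Condition on values of $(T_-,T_0)$ for which this holds. Then
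\[
\delta:=\hat G^{-1}T_-^T\mathbf{u}/n
\]
is centered Gaussian, with covariance of norm at most $C\sigma_u^2/n$. By Gaussian tail bounds and Lemma \ref{le:max}, each of the following events is likely:
\begin{equation}\label{eq:delta}
|\pi^T\delta|\le C\sqrt{\frac tn}\le\frac12,\qquad
\|\delta\|\le C\sigma_y\sqrt{\frac{K+t}{n}},\qquad
\|Z\delta\|_\infty\le C\sigma_y\sqrt{\frac{m+t}{rn}}.
\end{equation}
On these events $T_-^TT_+/n=\hat G(I+\delta\pi^T)$ is invertible, and
\begin{equation}\label{eq:exact}
\hat a-a^*=(I+\delta\pi^T)^{-1}\delta=\frac{\delta}{1+\pi^T\delta}.
\end{equation}
In particular $\|h\|=\|\hat a\|\le C\|\beta\|+2\|\delta\|$. Together with (\ref{eq:compare}) and (\ref{eq:delta}), this gives
\begin{equation}\label{eq:h}
\rho\|h\|\le C\psi,\qquad \|Z(\hat a-a^*)\|_\infty\le C\psi.
\end{equation}

\medskip\noindent\emph{Step 3.}
The vector $h$ is independent of $S^{(3)}$. By (G1) with $d=1$ and a union bound over $2p$ coordinates, it is likely that
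\[
\|(S^{(3)}-\Sigma)h\|_\infty+\|\Omega(S^{(3)}-\Sigma)h\|_\infty\le C\|h\|\sqrt{L/n}.
\]
Since $\tilde g=(S^{(3)}-\Sigma)h+(WW^T+R)h$ and $\Omega W\beta=\theta$,
\[
\Omega\tilde g-\theta=\Omega(S^{(3)}-\Sigma)h+\Omega RH\hat a+\Omega W(W^THa^*-\beta)+Z(\hat a-a^*).
\]
The first two terms have maximum norm at most $C\rho\|h\|$. By (\ref{eq:bias}) and (\ref{eq:h}), all four therefore have maximum norm at most $C\psi$. Finally,
\[
\|\tilde g_\A\|\le C\|h\|\big(\sqrt{sL/n}+1\big)\le C\|h\|,
\]
so the second assertion also follows from (\ref{eq:h}). We used five likely events. \qed

\subsection*{Proof of Lemma \ref{le:wishart}}

The claim is trivial if $s=0$ or $f_\A=0$. Otherwise let $\bar f=f_\A/\|f_\A\|$. Note that $n-s+1\ge n/2$. By (G2), the chi-square tail bound and a union bound, it is likely that
\[
|a^T(S_{\A\A}^{-1}-\phi\Sigma_{\A\A}^{-1})a|\le C\|a\|^2\sqrt{L/n}
\]
for $a=\bar f$ and for all $a=e_j\pm\bar f$, $j\in\A$. Polarization gives the bound on $\A$. The choice $a=\bar f$ gives $f_\A^TS_{\A\A}^{-1}f_\A\le C\|f_\A\|^2$.

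Write $\X=\X_4$. For $j\notin\A$, column $j$ of $\X$ equals $\X_\A\Sigma_{\A\A}^{-1}\Sigma_{\A j}+\mathbf{r}_j$. Here $\mathbf{r}_j$ is independent of $\X_\A$ and has i.i.d.\ centered Gaussian entries of variance at most $\sigma_0^2+\Lambda$. Hence
\[
(f-S\zeta)_j=(\Omega f)_j-\mathbf{r}_j^T\X_\A\zeta_\A/n.
\]
Given $\X_\A$, the last term is centered Gaussian with variance at most $Cf_\A^TS_{\A\A}^{-1}f_\A/n\le C\|f_\A\|^2/n$. A union bound over $j$ completes the proof. \qed

\subsection*{Proof of Lemma \ref{le:lasso}}

Let $n_k=|\A\triangle E_k|$, so that $n_0=s$. Suppose that $n_{k-1}\le s$, and write $E=E_{k-1}$ and $O=(\A\cup E)^c$. Let $\theta^o+\delta$ be any point at which the $k$-th objective is no larger than at $\theta^o$. Then
\[
\tfrac12\delta^TS\delta\le\Delta^T\delta+\mu\|\delta_{\A\setminus E}\|_1-\mu\|\delta_O\|_1.
\]
Since $\Delta^T\delta\le\frac\mu2(\|\delta_{E\setminus\A}\|_1+\|\delta_O\|_1)$, it follows that
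\[
\tfrac12\delta^TS\delta+\tfrac\mu2\|\delta_O\|_1\le\mu\|\delta_{\A\triangle E}\|_1\le\mu\sqrt{n_{k-1}}\,\|\delta\|.
\]
As $|\A\cup E|\le2s$, we get $\|\delta\|_1\le(\sqrt{2s}+2\sqrt s)\|\delta\|\le4\sqrt s\|\delta\|$. The eigenvalue condition now gives
\begin{equation}\label{eq:contract}
\|\delta\|\le2\mu\sqrt{n_{k-1}}/\kappa\le\tau\sqrt{n_{k-1}}/2.
\end{equation}
So the sublevel set is compact, the minimum is attained, and (\ref{eq:contract}) holds for $\delta=\zeta^k-\theta^o$. Every $j\in\A\triangle E_k$ has $|\delta_j|\ge\tau$, and hence $n_k\le n_{k-1}/4$. By induction, $n_k=0$ for $k=\lceil\log_4n\rceil$. At the last stage (\ref{eq:contract}) gives $\delta=0$. \qed

\subsection*{Proof of Theorem \ref{th:upper}}

By {\bf B2} and {\bf B3}, $\hat\sigma^2\in[\sigma_0^2/2,2\sigma_0^2]$. With $\kappa=\sigma_0^2/64$ this gives $4\mu/\kappa\le\tau\le16\mu/\kappa$. The event in (G3) is likely because $t\le c_0n$. On that event the eigenvalue condition of Lemma \ref{le:lasso} holds, because $sL\le c_0n$.

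Define $\theta^o$ by $\theta^o_\A=S_{\A\A}^{-1}\tilde g_\A$ and $\theta^o_{\A^c}=0$. Let $\Delta=\tilde g-S\theta^o$, so that $\Delta_\A=0$. Since $\tilde g$ is independent of $S$, Lemma \ref{le:wishart} applies with $f=\tilde g$. Together with Proposition \ref{pr:precond}, it gives a constant $C_3$ such that
\[
\|\theta^o-\phi\theta\|_\infty\le C_3\psi,\qquad\|\Delta\|_\infty\le C_3\psi.
\]
None of these events depends on $\mu$, and their total failure probability is less than $\alpha/2$.

Take $C_1=2C_3$ and $C_2=1+32/\kappa$. Then $\|\Delta\|_\infty\le\mu/2$. If $\A\ne\emptyset$ then $\phi\ge1$, and for $j\in\A$,
\[
\sign(\theta_j)\,\theta_j^o\ge\theta_{\min}-\mu/2\ge32\mu/\kappa\ge2\tau.
\]
Lemma \ref{le:lasso} gives $\hat\theta=\theta^o$, which proves both assertions. \qed

\subsection*{Proof of Proposition \ref{pr:pilot}}

In this proof and the next, $S$ denotes $S^{(1)}$. We begin with the median, assuming only that $\|\Gamma\|\le\Lambda$ and that $\Gamma_{jj}\le n^{-1/2}$ for at least $3p/4$ indices. By (G1), each event $\{|S_{jj}-\Sigma_{jj}|>C\sqrt{t/n}\}$ has probability at most $\alpha/400$. By Markov's inequality it is likely that fewer than $p/4$ of them occur. More than half of the $S_{jj}$ are then within $C\sqrt{t/n}$ of $\sigma_0^2$, and so
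\begin{equation}\label{eq:median}
|\hat\sigma^2-\sigma_0^2|\le C\sqrt{t/n}.
\end{equation}

By (G1) and a union bound over at most $p^q$ sets, it is likely that
\begin{equation}\label{eq:uniform}
\max_{|J|\le q}\|S_{JJ}-\Sigma_{JJ}\|\le C\sqrt{qL/n}\le\lambda/8.
\end{equation}
It is also likely that $\max_j|S_{jj}-\Sigma_{jj}|\le C\sqrt{L/n}$, that $\|\hat g-g\|_\infty\le C\sigma_y\sqrt{L/n}$, and that $\hat\sigma_y/\sigma_y\in[1/2,2]$. Choose $d_1$ large, and then $d_2$ large in relation to $d_1$. On these events the threshold rule satisfies $J^*\subset\hat J\subset\D$.

For either rule, then, $|\hat J|\le q$ and the $K$-th eigenvalue of $S_{\hat J\hat J}$ is at least $\sigma_0^2+\lambda/2-\lambda/8$. For the threshold rule this follows from (\ref{eq:anchor}) and (\ref{eq:uniform}). For the search rule it follows by comparison with a set of size $q$ that contains $\D$. Using (\ref{eq:uniform}) again,
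\[
\sigma_0^2I+H^TWW^TH=H^T\Sigma H\succeq(\sigma_0^2+\lambda/4)I.
\]
Together with (\ref{eq:median}), this is {\bf B2}.

Finally, $\sum_{j\notin J^*}\|w_j\|^2\le qd_2\sqrt{L/n}$. When $K=1$ the same sum is also at most $qd_2^2\sigma_y^2L/(n\beta^2)$. In either of the stated cases the sum is at most $\lambda/2$, which implies (\ref{eq:anchor}). \qed

\subsection*{Proof of Corollary \ref{co:pbht}}

Take $\alpha=n^{-2}$. By {\bf A1} we can fix $\Lambda\ge\lambda_1$ and $0<\lambda\le\lambda_K-\lambda_{K+1}$, where $\lambda_{M+1}=0$. Proposition 1 of PBHT states that screening at a suitable multiple of $\sqrt{\log p/n}$ gives $\hat J=\B$ with probability at least $1-n^{-2}$, for large $n$. We work on this event. Since $\sum_j\Gamma_{jj}\le M\Lambda$ and $p\ge n$, the bound (\ref{eq:median}) applies. By (G1) it is likely that
\[
\|S_{\B\B}-\Sigma_{\B\B}\|\le\epsilon_n:=C\sqrt{(|\B|+\log n)/n}=o(1).
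\]

Let $\Pi$ be the coordinate projection onto $\B$ and let $U=(\mathbf{u}_1,\ldots,\mathbf{u}_K)$. Then $\Sigma U=UD$, with $D$ diagonal and $D\succeq(\sigma_0^2+\lambda_K)I$. By {\bf A5}, $\|(I-\Pi)U\|\le C\epsilon_n$. Therefore
\[
Q:=\Pi S\Pi U-UD=\Pi(S-\Sigma)\Pi U+\Pi\Sigma(\Pi-I)U+(\Pi-I)UD
\]
has norm at most $C\epsilon_n$.

The columns of $H$ are the $K$ leading eigenvectors of $\Pi S\Pi$. Let $H_\perp$ contain the others, and let $D_\perp$ be the diagonal matrix of their eigenvalues. By interlacing and Weyl's inequality, $\|D_\perp\|\le\sigma_0^2+\lambda_{K+1}+\epsilon_n$. The identity $H_\perp^TQ=D_\perp H_\perp^TU-H_\perp^TUD$ then gives $(\lambda-\epsilon_n)\|H_\perp^TU\|\le\|Q\|$. As $H$ and $U$ have the same rank,
\[
\|(I-UU^T)H\|=\|H_\perp^TU\|\le C\epsilon_n.
\]
Hence $H^TWW^TH\succeq(\lambda/4)I$ for large $n$. Since $F^TU=0$, also $\|FF^TH\|\le C\epsilon_n\mathbf{1}\{M>K\}$.

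The pair $(x_\B,y)$ follows model (\ref{eq:model}), with the rows of $W$ and $F$ restricted to $\B$. Its regression vector is $\theta_\B$, because $\A\subset\B$. In this submodel $L=O(\log n)$, and {\bf B1}--{\bf B3} hold with $r=1$ and $\epsilon=C\sqrt{\log n/n}+C\epsilon_n\mathbf{1}\{M>K\}$. Thus $\psi=O(\psi_n)$, and Theorem \ref{th:upper} applies. \qed

\subsection*{Proof of Theorem \ref{th:minimax}}

\noindent\emph{Upper bound.}
Every model in the class satisfies {\bf B1}, and $s\le q$ by (\ref{eq:gamma}). With probability at least $1-\alpha/2$, Proposition \ref{pr:pilot} gives {\bf B2} with $\rho\le C\sqrt{L/n}$. Then $Kr\rho^2\le CqL/n$, so {\bf B3} holds, and $\psi\le C_4\psi^*$ for a constant $C_4$. By Theorem \ref{th:upper} with $\mu=C_1C_4\psi^*$, we obtain $\eta^*\le C_1C_2C_4\psi^*$.

\medskip\noindent\emph{Reduction to testing.}
We use a standard argument of Fano type. Let $P_0,\ldots,P_N$, $N\ge1$, be the laws of the data under models in ${\cal M}(\eta)$ with distinct supports $\A_0,\ldots,\A_N$. We claim that
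\begin{equation}\label{eq:fano}
\max_i\mathrm{KL}(P_i\|P_0)<\tfrac12\log(N/\alpha)\quad\Longrightarrow\quad\eta^*\ge\eta.
\end{equation}
Indeed, suppose that a selector has error at most $\alpha$ under each law. Then for some $i\ge1$ we have $P_0(\hat\A=\A_i)\le\alpha/N$, while $P_i(\hat\A=\A_i)\ge7/8$. By data processing,
\[
\mathrm{KL}(P_i\|P_0)\ge\tfrac78\log(N/\alpha)-\log2\ge\tfrac12\log(N/\alpha),
\]
since $N/\alpha\ge8$. This proves (\ref{eq:fano}).

Revealing the factors can only increase the divergence. So for parameters $(W,\beta)$ and $(W',\beta')$, with $4n$ observations,
\begin{equation}\label{eq:kl}
\mathrm{KL}\le2n\big(\|W-W'\|_{\rm F}^2/\sigma_0^2+\|\beta-\beta'\|^2/\sigma_1^2\big),
\end{equation}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Put $\ell=\sigma_0^2+\Lambda$ and $\nu=2\sqrt{\lambda/r}$. Let $W_0$ have $K$ disjoint blocks of $r$ rows. Each row in block $k$ equals $\nu e_k^T$, and all other rows are zero. Then $W_0^TW_0=4\lambda I$. We construct three families from $W_0$.

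\medskip\noindent\emph{(i) One additional predictor.}
Let $\beta=be_1$ and $\xi^2=\sigma_0^2L/(10n)$. Since $rL\le c_2n$, we have $\xi\le\nu$. Model 0 uses $W_0$. Each of the other $N=p-Kr\ge p/2$ models replaces one zero row of $W_0$ by $\xi e_1^T$. By (\ref{eq:gamma}), the supports are distinct and all the models lie in ${\cal M}(\xi b/\ell)$. By (\ref{eq:kl}), the divergences are at most $L/5<\frac12\log(N/\alpha)$. Hence
\begin{equation}\label{eq:lb1}
\eta^*\ge cb\sqrt{L/n}.
\end{equation}

\medskip\noindent\emph{(ii) One active factor.}
Let $W=W_0$ and $\varrho^2=\sigma_1^2\log(K/\alpha)/(5n)$. By (\ref{eq:range}), $\varrho\le b$. Take $\beta=0$ in model 0 and $\beta=\varrho e_k$ in model $k$, for $k=1,\ldots,K$. The supports are the empty set and the $K$ blocks, and the models lie in ${\cal M}(\nu\varrho/\ell)$. The divergences are at most $\frac25\log(K/\alpha)$. Hence
\begin{equation}\label{eq:lb2}
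\eta^*\ge c\sigma_1\sqrt{\log(K/\alpha)/(rn)}.
\end{equation}

\medskip\noindent\emph{(iii) One cancelled coefficient.}
Let $d=\lfloor\min\{K-1,\log r\}\rfloor$, and suppose that $d\ge4$. Consider the unit vectors in $\mathbb{R}^K$ whose first $d$ coordinates are $\pm d^{-1/2}$. By Hoeffding's inequality, a fraction at most $e^{-d/8}$ of them have inner product greater than $1/2$ with any given one. Greedy selection therefore gives $N=\lceil e^{d/8}\rceil\le r$ of them, $a_1,\ldots,a_N$, with $a_i^Ta_j\le1/2$ for $i\ne j$.

Replace $N$ zero rows of $W_0$ by $\nu a_1^T,\ldots,\nu a_N^T$. The resulting matrix has squared singular values in $[4\lambda,8\lambda]$. Now let $\xi=\sqrt{\lambda/(2dr)}$, and add $\xi e_K^T$ to each new row and to each row in blocks $1,\ldots,d$. Call these the shifted rows, and call the final matrix $W$. There are at most $2dr$ shifted rows, so the shift has operator norm at most $\sqrt\lambda$. Thus $\lambda I\preceq W^TW\preceq16\lambda I$. Also $W$ has at most $2Kr\le q$ nonzero rows, each of squared norm at most $5\lambda/r$.

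Let $\varrho^2=\sigma_1^2d/(36\ell^2n)$, and define
\[
\gamma_0=\sqrt{8d}\,\varrho\,e_K,\qquad \gamma_i=\gamma_0-\varrho a_i\quad(1\le i\le N).
\]
Model $i$ has loadings $W$ and $\beta_i=(\sigma_0^2I+W^TW)\gamma_i$, for $0\le i\le N$. Since $d\le m$, condition (\ref{eq:range}) gives
\[
\|\beta_i\|^2\le9d\ell^2\varrho^2=\sigma_1^2d^2/(4n)\le b^2.
\]

By (\ref{eq:gamma}), the regression vector of model $i$ is $W\gamma_i$. In every model it equals $\sqrt{8d}\,\nu\varrho$ on block $K$, and it vanishes on all other unshifted rows. In model 0 it equals $\xi\sqrt{8d}\,\varrho=\nu\varrho$ on every shifted row. In model $i\ge1$ it equals $\nu\varrho(1-a_j^Ta_i)$ on the $j$-th new row, and $\nu\varrho(1\pm d^{-1/2})$ on blocks $1,\ldots,d$. So it vanishes on the $i$-th new row and is at least $\nu\varrho/2$ on all other shifted rows.

The supports are therefore distinct, and the models lie in ${\cal M}(\nu\varrho/2)$. By (\ref{eq:kl}), the divergences are at most $2n\ell^2\varrho^2/\sigma_1^2=d/18<\frac12\log N$. Hence
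\begin{equation}\label{eq:lb3}
\eta^*\ge c\sigma_1\sqrt{d/(rn)}.
\end{equation}
If $d<4$, then (\ref{eq:lb3}) follows from (\ref{eq:lb2}).

Finally, $m\le2+\log K+d$, so $m+t\le2\log(K/\alpha)+d$. Combining (\ref{eq:lb1}), (\ref{eq:lb2}) and (\ref{eq:lb3}) gives $\eta^*\ge c\psi^*$. \qed

\section*{References}

\begin{description}\small
\item Agterberg, J. and Sulam, J. (2022). Entrywise recovery guarantees for sparse PCA via sparsistent algorithms. \emph{AISTATS}. arXiv:2202.04061.
\item Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. \emph{J. Amer. Statist. Assoc.} 101, 119--137.
\item Bartlett, M. S. (1937). The statistical conception of mental factors. \emph{Brit. J. Psychol.} 28, 97--104.
\item Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.
\item Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.} 41, 3074--3110.
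\item Ding, L. and McDonald, D. J. (2017). Predicting phenotypes from microarrays using amplified, initially marginal, eigenvector regression. \emph{Bioinformatics} 33, i350--i358.
\item Ding, L., Zentner, G. E. and McDonald, D. J. (2022). Sufficient principal component regression for pattern discovery in transcriptomic data. arXiv:2107.02150.
\item Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. \emph{J. Econometrics} 216, 71--85.
\item Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. \emph{Electron. J. Statist.} 9, 1150--1172.
\item Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 104, 682--693.
\item Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. \emph{Econometrica} 70, 1781--1803.
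\item Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.
\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 1637--1664.
\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45, 2455--2482.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\item Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory} 66, 2517--2532.
\item Paul, D., Bair, E., Hastie, T. and Tibshirani, R. (2008). ``Preconditioning'' for feature selection and regression in high-dimensional problems. \emph{Ann. Statist.} 36, 1595--1618. arXiv:math/0703858.
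\item Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11, 2241--2259.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58, 267--288.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55, 5728--5741.
\item Wauthier, F. L., Jojic, N. and Jordan, M. I. (2013). A comparative framework for preconditioned Lasso algorithms. \emph{NIPS}.
\item Witten, D. M. and Tibshirani, R. (2008). Testing significance of features by lassoed principal components. \emph{Ann. Appl. Statist.} 2, 986--1012.
\item Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19, 2277--2293.
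\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7, 2541--2563.
\end{description}

\end{document}
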